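# Iteration Complexity of Epanechnikov Modal Regression under Response Noise: A Sharp Cube-Root Law for Ridge and a Fixed-Start Lower Bound for Lasso

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized modal regression is computed by half-quadratic (HQ) iteration. For the Epanechnikov kernel with a fixed bandwidth, HQ is known to reach a fixed point, but counting inlier sets bounds the number of iterations only by $n^{O(p)}$. We study how far noise in the responses improves this bound when the design is arbitrary. Throughout, $p\le n$, and the inputs, starting points, response densities, tuning parameters and inverse tuning parameters are polynomially bounded.

For $\ell_q$ penalties with $1<q\le2$, the expected number of iterations from the worst start is at most $n^{O(1)}\exp(O((p\log^2n)^{1/3}))$. For the ridge penalty and $\log n\ll p\le n^{1/20}$, this is sharp up to the constant in the exponent. The example is a well-specified i.i.d. model, depending on $n$, with the tuning prescribed by the existing risk bound. For the Lasso penalty, $n^{O(\sqrt p)}$ iterations suffice with high probability. We also construct a Lasso instance, with unit bandwidth and uniform noise of size $1/n$, on which with high probability every start in $[-n,n]^p$ needs $n^{\Omega(\log n)}$ iterations.

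## 1 Introduction

Modal regression predicts the most likely response for a given input, and so remains meaningful under skewed or heavy-tailed noise [2, 3]. Wang et al. [1] introduced Regularized Modal Regression (RMR) and bounded the excess risk of its global maximizer. They described the method as efficiently implementable by HQ optimization, and they used the Epanechnikov kernel in their derivation and experiments. With this kernel, HQ keeps the samples with small residuals, refits penalized least squares to them, and repeats.

No iteration bound is given in [1]. Yamasaki and Tanaka [4] later proved finite termination of the unpenalized iteration by noting that there are at most $2^n$ inlier sets. Finite termination is also known for Epanechnikov mean shift [5]. Counting the faces of a hyperplane arrangement improves $2^n$ to $n^{O(p)}$. None of these arguments uses the fact that the responses have a density, although modal regression is defined through that density.

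Smoothed analysis [6] suggests that such randomness should help. The $k$-means method is exponential in the worst case [7] and polynomial when all coordinates are perturbed [8]. On the other hand, Michel and Scott [9] proved a $2^{\Omega(\sqrt n)}$ smoothed lower bound for 3-FLIP local search, in which an adversary chooses the moves. Our setting differs from both: the inputs need not be random, and HQ leaves no moves to choose. *What is the best iteration bound that the assumptions of RMR imply? Does a start chosen independently of the noise make the algorithm polynomial?*

The results are as follows.

1) For $1<q\le2$, we prove an upper bound whose exponent is $(p\log^2n)^{1/3}+\log n$ in place of $p\log n$. For $q=1$ we obtain the exponent $\sqrt p\log n$. Both bounds hold for every design satisfying the polynomial bounds of Assumption 1.

2) For $q=2$ and $\log n\ll p\le n^{1/20}$, we match the first bound, including its logarithmic factor, under the hypotheses and tuning of [1, Theorem 2].

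3) For $q=1$ and polynomially small noise, we prove a superpolynomial lower bound with no adversarial choice of start or moves. On our instance, HQ itself measures the noise and finds sets of samples on which it cancels.

## 2 Regularized Modal Regression

### 2.1 Modal regression with the Epanechnikov kernel

Given $(x_i,y_i)\in\mathbb R^p\times\mathbb R$ for $i\in[n]$, write $r_i(w)=y_i-x_i^Tw$. RMR with unit penalty weights maximizes
$$\frac1{n\sigma}\sum_i\phi\Big(\frac{r_i(w)}\sigma\Big)-\lambda\|w\|_q^q,\qquad \phi(u)=\tfrac34(1-u^2)_+ .$$
With $\mu=\frac43n\sigma^3\lambda$, this is equivalent to minimizing
$$F(w)=\sum_i\min\{r_i(w)^2,\sigma^2\}+\mu\|w\|_q^q .$$
The risk bound [1, Theorem 2] assumes bounded inputs, a linear conditional mode and a bounded $C^2$ noise density. For $q=2$ it prescribes $\lambda=\sigma^2=n^{-2/11}$.

### 2.2 Optimization algorithm

Define $S(w)=\{i:|r_i(w)|\le\sigma\}$ and
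$$Q_S(w)=\sum_{i\in S}r_i(w)^2+\sigma^2(n-|S|)+\mu\|w\|_q^q .$$
Let $W(S)$ be the minimizer of $Q_S$, taken with least Euclidean norm if there are several. The HQ iteration is
$$S_t=S(w_t),\qquad w_{t+1}=W(S_t).$$
This is Algorithm 1 of [1] in exact arithmetic, with $\sigma$ held fixed as in the theory of that paper. Put
$$T(w_0)=\min\{t\ge1:S_t=S_{t-1}\},\qquad T^*=\sup_{\|w_0\|_\infty\le n}T(w_0).$$

We have $Q_S\ge F$, with equality at $w$ when $S=S(w)$. Therefore
$$F(w_t)-F(w_{t+1})=\big[Q_{S_t}(w_t)-\min Q_{S_t}\big]+\sum_{i\in S_t\triangle S_{t+1}}\big|r_i(w_{t+1})^2-\sigma^2\big|. \tag{1}$$
Thus $F$ never increases, and it decreases strictly when a sample leaves the inlier set. It follows that $S_0,\dots,S_{T-1}$ are distinct. An arrangement of $2n$ hyperplanes has at most $\sum_{j\le p}2^j\binom{2n}j\le(5n)^p$ faces, so $S(w)$ takes at most $(5n)^p$ values.

## 3 Iteration Complexity Analysis

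This section states the results. *Their proofs are given in the supplementary material.*

### 3.1 Upper bound analysis

**Assumption 1** *We have $n\ge3$ and $p\le n$. For a constant $\kappa$, $\|x_i\|_2\le n^\kappa$ and $\sigma,\mu\in[n^{-\kappa},n^\kappa]$. Given the inputs, the responses are independent and have densities bounded by $n^\kappa$.*

No moment condition, linear model or randomness of the inputs is required.

**Theorem 1** *Let $q\in(1,2]$. Under Assumption 1 there is $C=C(\kappa,q)$ such that $\Pr(T^*>e^{Cd})\le2e^{-d^2}$ for every integer $d\ge(p\log^2n)^{1/3}+\log n$. In particular, after enlarging $C$,*
$$\mathbb E\,T^*\le n^C\exp\big(C(p\log^2n)^{1/3}\big).$$

The cube root arises as follows. A stretch of $2^d$ nearly stationary steps forces $d$ independent linear relations among the responses, each accurate to about $d$ digits. Selecting a sample supplies only $\log n$ digits, so about $d^2/\log n$ samples must take part. Each of them must also have its residual at $\pm\sigma$, to $d$ digits. The choice of inlier set supplies $p\log n$ digits for this purpose, and hence $d^3\lesssim p\log^2n$.

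The Lasso penalty is not strongly convex, and a different argument is needed.

**Theorem 2** *Let $q=1$. Under Assumption 1 there is $C=C(\kappa)$ such that $T^*\le n^{C\sqrt p}$ with probability at least $1-n^{-\sqrt p}$.*

### 3.2 Sharpness analysis

**Theorem 3** *Let $q=2$, $\sigma=n^{-1/11}$, $p/\log n\to\infty$ and $p\le n^{1/20}$. Consider either of the following settings.*

*(a) $\lambda=\sigma^2$, and $\varepsilon$ has a suitable symmetric density depending on $n$. This density is multimodal, has its unique global mode at $0$, and has $C^2$ norm bounded by an absolute constant.*

*(b) $\mu=\sigma/4$, and $\varepsilon$ is standard Gaussian.*

*There is a distribution of $X$ on $\{\|x\|_2\le2\}$, depending on $n$ and $p$, such that i.i.d. samples with $Y=\varepsilon$ independent of $X$ satisfy*
$$T^*\ge\exp\big(c(p\log^2n)^{1/3}\big)$$
*with probability $1-o(1)$. Here $c>0$ is an absolute constant.*

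Setting (a) satisfies the hypotheses of [1, Theorem 2] with $f^*=0$. In this range of $p$, the largest value of $\log\mathbb E\,T^*$ allowed by those hypotheses therefore has exact order $(p\log^2n)^{1/3}$. A polynomial guarantee over all starts holds for $p=O(\log n)$ and fails beyond it. Setting (b) shows that Gaussian noise does not help when the penalty is weak.

### 3.3 Initialization analysis

The slow start in Theorem 3 depends on the responses, whereas [1] initializes at random. The next theorem covers the zero start and any random start in $[-n,n]^p$.

**Theorem 4** *Let $q=1$, $\sigma=1$ and $\mu=n^{-5}$. For all large $n$ there are $p\le n$, $x_i\in[-1,1]^p$ and $\bar y_i\in\mathbb R$ with the following property. If $y_i=\bar y_i+\xi_i$ with $\xi_i$ independent and uniform on $[-1/n,1/n]$, then with probability $1-o(1)$,*
$$T(w_0)\ge n^{c\log n}\qquad\text{for every }w_0\in[-n,n]^p,$$
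*where $c>0$ is an absolute constant.*

This instance satisfies Assumption 1, but it does not use the tuning of [1]. The construction relies on the Lasso penalty. An inlier with an active coordinate of its own has a residual that does not depend on its noise, so it can serve as an exact switch.

Both lower bounds concern the time to reach a fixed point. By (1), a rule that stops when the decrease of $F$ falls below $\tau$ stops within $1+F(w_0)/\tau$ steps, though not necessarily at a fixed point.

## 4 Conclusion

Under Assumption 1, response noise alone makes the exponent in the HQ iteration count sublinear in $p$. For the ridge penalty and $\log n\ll p\le n^{1/20}$, we determined the order of this exponent. For the Lasso penalty, ignoring the data when choosing the start does not ensure polynomial time. We do not know whether Theorem 2 is sharp, or whether ridge HQ is polynomial from a fixed start.

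# Supplementary Material

The symbol $P$ denotes a factor $n^C$, where $C$ depends only on $\kappa$ and $q$ and may change between occurrences. "With high probability" means with probability $1-o(1)$.

In Sections S1 and S2 we condition on the inputs. Since $\mu\|w_t\|_q^q\le F(w_0)\le P$, all iterates lie in a deterministic cube $\mathcal K=[-P,P]^p$.

## S1 Proof of Theorem 1

On $\mathcal K$, the penalty $\mu\|w\|_q^q$ is $P^{-1}$-strongly convex, and its gradient is $(q-1)$-Hölder with constant $P$.

**Lemma 1** *With probability at least $1-(5n)^p(P\epsilon)^k$, every $\hat w\in\mathcal K$ of the form $W(S(w))$ has fewer than $k$ indices with $\big||r_i(\hat w)|-\sigma\big|\le\epsilon$.*

**Proof:** Suppose that $B$ is a set of $k$ such indices, with residual signs $s_i$, and put $B'=S(w)\cap B$. There are at most $(4n)^k$ choices of $(B,s,B')$. Fix one, and condition on the responses outside $B$. Then $S'=S(w)\setminus B$ belongs to a fixed list of at most $(5n)^p$ sets. Fix $S'$ too, and let $\bar w$ minimize over $\mathcal K$ the function
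$$H(u)=\sum_{i\in S'}r_i(u)^2+\mu\|u\|_q^q-2\sigma\sum_{i\in B'}s_ix_i^Tu .$$
The point $\bar w$ does not depend on the responses in $B$. Since $\hat w$ minimizes $Q_{S'\cup B'}$,
$$\nabla H(\hat w)=2\sum_{i\in B'}\big(r_i(\hat w)-\sigma s_i\big)x_i ,$$
which has norm at most $P\epsilon$. Strong convexity gives $\|\hat w-\bar w\|\le P\epsilon$. Hence $|y_i-x_i^T\bar w-\sigma s_i|\le P\epsilon$ for all $i\in B$, an event of probability at most $(P\epsilon)^k$. A union bound completes the proof. ∎

The next lemma uses a rank argument familiar from smoothed local search [10]. For $B\subset[n]$ and $s\in\{\pm1\}^B$, define
$$\mathcal A_\epsilon(B,s)=\Big\{a\in\{0,\pm1\}^B:\Big\|\sum_{i\in B}a_is_ix_i\Big\|\le\epsilon\Big\}.$$

**Lemma 2** *With probability at least $1-(2n+1)^k(P\epsilon)^d$, the following holds. If $|B|\le k$ and some $w\in\mathcal K$ satisfies $|r_i(w)-\sigma s_i|\le\epsilon$ for all $i\in B$, then $\mathcal A_\epsilon(B,s)$ has rank less than $d$.*

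**Proof:** There are at most $(2n+1)^k$ pairs $(B,s)$. The set $\mathcal A_\epsilon(B,s)$ does not depend on the responses. If its rank is at least $d$, we may therefore fix $d$ independent members in advance. If $w$ exists, each of these members satisfies
$$\Big|\sum_ia_is_iy_i-\sigma\sum_ia_i\Big|\le P\epsilon .$$
The coefficient matrix of these $d$ forms has a nonzero $d\times d$ minor, which is an integer. Condition on the responses outside this minor. The forms then have joint density at most $n^{\kappa d}$, so the event has probability at most $(P\epsilon)^d$. ∎

**Proof of Theorem 1:** Put $L=2^d$, $k=\lceil d^2/\log n\rceil$ and $\epsilon=e^{-C_1d}$, with $C_1$ a large constant. By (1) and strong convexity, $\sum_t\|w_{t+1}-w_t\|^2\le P$.

Suppose that $T(w_0)>PL^2\epsilon^{-2}$. Divide the run into blocks of $L$ steps. In one block the squared step lengths sum to at most $\epsilon^2/L$. By Cauchy–Schwarz, its iterates $w_b,\dots,w_{b+L}$ lie within $\epsilon$ of one another. The sets $S_b,\dots,S_{b+L-1}$ are distinct.

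Put $\hat w=w_{b+1}$ and $B=\{i:\big||r_i(\hat w)|-\sigma\big|\le n^\kappa\epsilon\}$, and let $s$ record the residual signs on $B$. The $L$ sets agree outside $B$. For $b\le t<b+L$, the equation $\nabla Q_{S_t}(w_{t+1})=0$ gives $\|\nabla Q_{S_t}(\hat w)\|\le P\epsilon^{q-1}$. Subtract the case $t=b$, replace $r_i(\hat w)$ by $\sigma s_i$ on $B$, and divide by $2\sigma$. We obtain
$$(\mathbf 1_{S_t}-\mathbf 1_{S_b})|_B\in\mathcal A_{\epsilon'}(B,s),\qquad\epsilon'=P\epsilon^{q-1}.$$
An affine space of dimension $j$ contains at most $2^j$ binary vectors. So $\mathcal A_{\epsilon'}(B,s)$ has rank at least $d$.

If $|B|\ge k$, the exceptional event of Lemma 1 occurs, with $n^\kappa\epsilon$ in place of $\epsilon$. Otherwise the exceptional event of Lemma 2 occurs, with $\epsilon'$. Neither event depends on $w_0$. Their total probability is at most
$$(5n)^p(P\epsilon)^k+(2n+1)^k(P\epsilon^{q-1})^d .$$
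We have $p\log n\le kd$, $\log n\le d\le k$ and $k\log n\le2d^2$. For large $C_1$, each term is therefore at most $e^{-d^2}$. Since $PL^2\epsilon^{-2}\le e^{Cd}$, the tail bound follows. Summing it over $d$ bounds the expectation. ∎

## S2 Proof of Theorem 2

Put $k=\lceil\sqrt p\rceil$ and $\epsilon=n^{-C_1k}$. Call a step $t\le T-2$ *quiet* if $F(w_t)-F(w_{t+2})\le\epsilon^2$. At most $P\epsilon^{-2}$ steps are not quiet.

For a quiet step, put $w=w_{t+1}$ and $D=S_t\triangle S_{t+1}\ne\emptyset$. By (1), there are signs $s_i$ with $|r_i(w)-\sigma s_i|\le P\epsilon$ on $D$.

*Few samples enter.* Suppose that a set $B$ of $k$ samples enters. Since $B\cap S_t=\emptyset$, the responses outside $B$ determine a list of at most $(5n)^p$ possible values of $w=W(S_t)$. The probability that this happens in any quiet step of any run is thus at most $(5n)^p(P\epsilon)^k$.

*Many samples change.* For each $S$, the function $\alpha\mapsto Q_S(\alpha w)$ on $[0,2]$ is a convex quadratic with second derivative at most $P$. For $S=S_t$, its derivative at $1$ vanishes. For $S=S_{t+1}$, its value at $1$ is within $\epsilon^2$ of its minimum. Testing $\alpha=1\pm\epsilon$ then bounds its derivative at $1$ by $P\epsilon$ in absolute value. Subtracting the two derivatives gives $|\sum_{i\in D}\pm r_i(w)x_i^Tw|\le P\epsilon$, and hence
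$$\Big|\sum_{i\in D}\pm(s_iy_i-\sigma)\Big|\le P\epsilon .$$
The probability that any such relation holds with $1\le|D|\le2k$ is at most $(4n+1)^{2k}P\epsilon$.

For large $C_1$, the two probabilities sum to at most $n^{-k}$. Outside these events, every quiet step decreases $|S_t|$. At most $n$ quiet steps are then consecutive, so $T^*\le P\epsilon^{-2}$. ∎

## S3 A counter for both lower bounds

The threefold recursion below follows the max-cut construction of [9, Section 2]. We need a version with simultaneous updates and a positive semidefinite matrix. Put $M=6m$ and $\Lambda=100^{7m}$.

**Lemma 3** *There are a positive semidefinite $A\in\mathbb R^{M\times M}$ and $\theta\in\mathbb R^M$, with $\|A\|_\infty,\|\theta\|_\infty\le\Lambda$, such that the binary sequence*
$$s^0=0,\qquad s^{t+1}=\mathbf 1[As^t>\theta]$$
*satisfies $s^{t+1}\ne s^t$ and $\min_j|(As^t-\theta)_j|\ge\frac12$ for all $t\le3^m$.*

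**Proof:** Take spins $v_{j,i}\in\{\pm1\}$ with level $j\in[m]$ and position $i\in[6]$. Define $v_{m,0}=1$ and $v_{m,7}=-1$. For $j<m$, define
$$v_{j,0}=v_{j+1,1}-v_{j+1,3}+v_{j+1,5},\qquad v_{j,7}=v_{j+1,2}-v_{j+1,4}+v_{j+1,6}.$$
Let $\beta_{j,i}=100^{7j-i}$. Call a spin *waiting* if $j\ge2$ and $i$ is even. Put $\alpha_{j,i}=\beta_{j,i}-\beta_{j,i+1}$ for waiting spins and $\alpha_{j,i}=\beta_{j,i}/2$ otherwise. Define a symmetric matrix $A$ and a vector $b$ by the polynomial identity
$$\tfrac12v^TAv+b^Tv=\sum_j\sum_{i=1}^7\beta_{j,i}v_{j,i-1}v_{j,i}+\tfrac12\sum_j\sum_{i=1}^6\alpha_{j,i}v_{j,i}^2 .$$

Each row of $A$ has at most five nonzero off-diagonal entries. Each such entry is bounded by the smaller of the two spins' weights $\beta$, and these weights differ by a factor of at least $100$. After rows and columns are scaled by $\beta^{-1/2}$, diagonal entries are at least $1/2$ and off-diagonal entries are at most $1/10$ in absolute value. Thus $A$ is positive semidefinite.

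Run $v\leftarrow\operatorname{sign}(Av+b)$ from $v=-\mathbf 1$. The field at $(j,i)$ is
$$\beta_{j,i}v_{j,i-1}+\alpha_{j,i}v_{j,i}+\beta_{j,i+1}v_{j,i+1}+g_{j,i}.$$
Here $g_{1,i}=0$. For $j\ge2$, we have $g_{j,i}=\pm\beta_{j-1,1}v_{j-1,1}$ at $i=1,3,5$ and $g_{j,i}=\pm\beta_{j-1,7}v_{j-1,6}$ at $i=2,4,6$. The signs are $+,-,+$ in both cases. While all $v_{j,0}$ and $v_{j,7}$ are $\pm1$, two rules follow.

- A spin equal to its predecessor does not change.
- Suppose that $v_{j,i-1}=e$ and $v_{j,i}=v_{j,i+1}=-e$. A non-waiting spin then becomes $e$, and a waiting spin has field exactly $g_{j,i}$.

In these cases the field has absolute value at least $1$. By the first rule, levels $1,\dots,j$ do not change when all their spins equal $v_{j,0}$.

We claim the following. Suppose that levels $1,\dots,j$ all equal $-e$, and that $(v_{j,0},v_{j,7})=(e,-e)$ until $v_{j,6}$ changes. Then one spin in these levels changes per step, $v_{j,6}$ first changes at step $T_j=3^{j+1}-3$, and all these levels then equal $e$.

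For $j=1$, the six spins change in order. For $j\ge2$, take $e=1$ by symmetry.

1. Spin 1 changes, making $(v_{j-1,0},v_{j-1,7})=(1,-1)$. The lower levels run to $+1$ while spin 2 waits. Then spin 2 changes.
2. Spin 3 changes, making this pair $(-1,1)$. The lower levels run to $-1$ while spin 4 waits. Then spin 4 changes.
3. Spin 5 changes, making the pair $(1,-1)$. The lower levels run to $+1$ while spin 6 waits. Then spin 6 changes.

Hence $T_j=3T_{j-1}+6$, which proves the claim. Finally, $T_m>3^m$. Substitute $v=2s-\mathbf 1$ and $\theta=(A\mathbf 1-b)/2$. ∎

We now represent each bit by a group of $k$ samples. Put
$$\delta=\Lambda^{-2},\qquad\tilde x_j=\delta\sqrt{\mu/k}\;A^{1/2}e_j,\qquad\tilde y_j=\sigma(1+\delta^2\theta_j).$$
The vectors $\tilde x_j$ occupy $M$ *counter coordinates*. A *slot* $(j,l)\in[M]\times[k]$ has input $x_{jl}=\tilde x_j+z_{jl}$. Here $z_{jl}$ vanishes on the counter coordinates, and $\sum_lz_{jl}=0$.

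**Lemma 4** *Let $q=2$, let the deterministic bounds of Assumption 1 hold, and let $m/\log n\to\infty$. Choose one sample in each slot. Let $S^\circ$ be a set of other samples whose inputs vanish on the counter coordinates. Suppose that, at $w^\circ=W(S^\circ)$:*

*(i) the chosen sample in slot $(j,l)$ has residual within $\delta^3$ of $\tilde y_j$;*

*(ii) every other sample has $|r_i|\le\sigma-\delta^{1/2}$ if $i\in S^\circ$, and $|r_i|\ge\sigma+\delta^{1/2}$ otherwise.*

*Then $T(w^\circ)\ge3^m$ for large $n$.*

**Proof:** For $s\in\{0,1\}^M$, let $\tilde w(s)$ be the ridge fit to $k$ copies of each $(\tilde x_j,\tilde y_j)$ with $s_j=1$. Its residuals $\tilde r_j=\tilde y_j-\tilde x_j^T\tilde w(s)$ satisfy
$$\tilde r=\tilde y-\delta^2A\operatorname{diag}(s)\tilde r .$$
This gives $\|\tilde r-\sigma\mathbf 1\|_\infty\le3\sigma\delta^2\Lambda$. Substituting back,
$$\|\tilde r-\sigma\mathbf 1-\sigma\delta^2(\theta-As)\|_\infty\le3\sigma\delta^4\Lambda^2\le\sigma\delta^2/4 .$$
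So at $s=s^t$, we have $|\tilde r_j|<\sigma$ exactly when $s_j^{t+1}=1$, with margin $\sigma\delta^2/4$. Also $\|\tilde w(s)\|\le P\delta\sqrt\Lambda=P\delta^{3/4}$.

Let $G(s)$ consist of the chosen samples in the groups with $s_j=1$. First suppose that (i) holds with zero error. At $w^\circ+\tilde w(s)$, the residuals in $S^\circ$ are unchanged, and all chosen residuals in group $j$ equal $\tilde r_j$. If $s_j=1$, this group contributes $\tilde r_j\sum_lx_{jl}=k\tilde r_j\tilde x_j$ to the normal equations. Hence
$$W(S^\circ\cup G(s))=w^\circ+\tilde w(s).$$

Ridge fits are $P$-Lipschitz in the responses, so the errors in (i) change residuals by at most $P\delta^3$. Since $P=\delta^{-o(1)}$, the margin $\sigma\delta^2/4$ and the margins in (ii) are not exhausted. By induction, the run from $w^\circ$ has $S_t=S^\circ\cup G(s^{t+1})$ for $t\le3^m$. ∎

## S4 Proof of Theorem 3

**The distribution.** Put $N=\lfloor n^{1/200}\rfloor^2$ and $\gamma=N^{-1/2}$. Let $m=\lfloor c_1(p\log^2n)^{1/3}\rfloor$, and let $k$ be the least integer with $\gamma^k\le\delta^5$. Then $k\asymp m/\log n\to\infty$.

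Besides the counter coordinates, introduce a coordinate $e_{jl}$ for each slot and coordinates $e_{jlh}$ for $h\in[k]$. The dimension is $M(1+k+k^2)\le p$ if $c_1$ is a small absolute constant. Any remaining coordinates are unused. Set
$$z_{jl}=e_{jl}-\frac1k\sum_{l'}e_{jl'} .$$
Each slot input has probability $N/n$. There are also *tuning inputs* $e_{jlh}+\gamma^{h-1}e_{jl}$. In (a), they share the remaining probability equally. In (b), each has probability $N/n$, and the remaining probability is placed at $x=0$. Samples at $0$ never change status or affect a fit, so we ignore them.

In (a), take the noise density
$$\rho(t)=\big(\tfrac1{10}+\sigma^2\cos(t/\sigma)-\sigma^4t^2\big)\psi(t).$$
Here $\psi$ is an even $[0,1]$-valued cutoff with bounded $C^2$ norm, equal to $1$ on $[-3,3]$ and supported in $[-10,10]$. It is chosen so that $\int\rho=1$. For large $n$, $\rho$ has the stated properties.

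With high probability, every input of probability $N/n$ occurs between $N/2$ and $2N$ times, and its responses are more than $4\sigma$ apart. The separation holds because $pN^2\sigma\to0$. In (a), each tuning input occurs at least $n/(2p)$ times with high probability.

**Lemma 5** *With high probability, one can choose a response $y_{jl}$ in each slot so that $v_{jl}=y_{jl}-\tilde y_j\in[-1,1]$ and $|\sum_lv_{jl}|\le\delta^4$ for every $j$.*

**Proof:** We use the second moment method, as in [11]. The law of $\varepsilon-\tilde y_j$ is a mixture with weight $1/6$ on the uniform law on $[-1,1]$. With high probability, every slot contains $\lfloor\sqrt N/20\rfloor$ disjoint batches of $H=\sqrt N$ samples from this component.

Fix $j$ and one batch in each of its slots. Let $Z$ count the choices whose sum lies in $[-\delta^4,\delta^4]$. The density of a sum of $i$ such uniform variables is at most $C/\sqrt i$, and it is at least $c/\sqrt i$ on $[-\frac12,\frac12]$. Thus $\mathbb EZ\ge cH^k\delta^4/\sqrt k\ge1$. Grouping pairs of choices by the number $i$ of slots in which they differ gives
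$$\mathbb EZ^2\le\mathbb EZ\Big(1+C\delta^4\sum_{i=1}^k\binom ki\frac{(H-1)^i}{\sqrt i}\Big).$$
For $I\sim\mathrm{Bin}(k,1-1/H)$, the sum is at most $H^k(\mathbb E\frac2{I+1})^{1/2}\le2H^k/\sqrt k$. Hence $\Pr(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2\ge c'$. Different batches are independent, so a union bound over $j$ finishes the proof. ∎

**Lemma 6** *With high probability, the responses $y_i$ of every tuning input have the following property. For all $b,\tau\in[-1,1]$, there is $w$ with $|w-\tau|\le\gamma$ such that $r_i=y_i-b-w$ satisfies*
$$\sum_{|r_i|\le\sigma}r_i=\mu w,\qquad\min_i\big||r_i|-\sigma\big|\ge n^{-2}.$$

**Proof:** In (b), every interval of length $\gamma$ in $[-3,3]$ contains a response with high probability. Choose $y$ within $\gamma$ of $b+(1+\mu)\tau$, and put $w=(y-b)/(1+\mu)$. This sample has residual $\mu w$, of size at most $\sigma/2$. All other residuals exceed $3\sigma$ in size.

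In (a), let $n'\ge n/(2p)$ be the number of responses, and put
$$G(u)=\sum_i\min\{(y_i-u)^2,\sigma^2\}+\mu(u-b)^2 .$$
For $|u|\le5/2$, each summand has expectation
$$\text{const}-c_0\sigma^5\cos(u/\sigma)+O(\sigma^7),\qquad c_0=\int_{-1}^1(1-t^2)\cos t\,dt>0 .$$
As a function of $y_i$, the summand has total variation $2\sigma^2$. By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability at least $1-2n^{-2}$, the sum is uniformly within $2\sigma^2\sqrt{n'\log n}=o(n'\sigma^5)$ of its mean. Over one period of the cosine, the penalty varies by $O(\mu\sigma)=o(n'\sigma^5)$.

Minimize $G$ over the period centered at the point of $2\pi\sigma\mathbb Z$ nearest to $b+\tau$. By these estimates, a minimizer $u$ lies within $\sigma$ of the center. Thus $w=u-b$ satisfies $|w-\tau|\le5\sigma\le\gamma$. The quadratic majorant of $G$ given by the inlier set at $u$ touches $G$ at $u$. Its derivative there must vanish, which is the required equation.

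Suppose that a residual is within $n^{-2}$ of $\pm\sigma$, and switch the status of that sample. The resulting majorant has value at most $G(u)+3\sigma n^{-2}$ at $u$. Its slope there is at least $\sigma$ in size, and its second derivative is at most $4n$. Moving by $\sigma/(4n)$ lowers it by at least $\sigma^2/(8n)>3\sigma n^{-2}$. This contradicts the minimality of $u$. ∎

**Proof of Theorem 3:** Define $\bar w$ to be $0$ on the counter coordinates and $v_{jl}$ on $e_{jl}$, using Lemma 5. Choose the coordinates $\bar w_{jlh}$ successively by Lemma 6, with
$$b=\gamma^{h-1}v_{jl},\qquad\tau=\gamma^{1-h}\Big(v_{jl}-\sum_{h'<h}\gamma^{h'-1}\bar w_{jlh'}\Big).$$
By induction $|\tau|\le1$, and at the end $|v_{jl}-\sum_h\gamma^{h-1}\bar w_{jlh}|\le\gamma^k\le\delta^5$.

Let $S^\circ$ be the set of tuning samples that are inliers at $\bar w$. Its normal equations hold exactly at $\bar w$, except in the coordinates $e_{jl}$, where the error is at most $\mu\delta^5$. Hence $\|W(S^\circ)-\bar w\|\le\sqrt p\,\delta^5$.

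At $\bar w$, the chosen sample in slot $(j,l)$ has residual $\tilde y_j+\frac1k\sum_{l'}v_{jl'}$. The other slot samples have residuals exceeding $2\sigma$ in size. The tuning samples have margin $n^{-2}$. Lemma 4 therefore applies. Since $\|W(S^\circ)\|_\infty\le2$, we obtain $T^*\ge3^m$. ∎

## S5 Proof of Theorem 4

We first show that Lasso HQ simulates ridge HQ together with exact switches. The switches will read the noise, select the groups required by Lemma 4, and start the counter. Put $\eta=1/n$ and $R=\lfloor n^{1/8}\rfloor$.

### Step 1: Exact switches

A *machine* has a state $u$, samples $(x_i,y_i)$, *latches* $(\chi_g,\vartheta_g)$ and an offset $\zeta$. It starts at $u=0$ with all latches off. Each step does the following.

1. Set $S=\{i:|y_i-x_i^Tu|\le1\}$.
2. Permanently turn on each latch with $\chi_g^Tu>\vartheta_g$.
3. Replace $u$ by the minimizer of $\sum_{i\in S}(y_i-x_i^Tu)^2+\|u-\zeta-\sum_{g\text{ on}}\chi_g\|^2$.

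We call $\sum_{g\text{ on}}\chi_g$ the *force*. Suppose that the dimension, the numbers of samples and latches, and the norms of $x_i$, $\chi_g$, $\vartheta_g$ and $u$ are at most $R$. Suppose also that $|y_i|\ge2$ and that every test of an off latch has margin $1/R$. We claim that Lasso HQ with $\sigma=\mu=1$ simulates the machine.

Put $H=R^3$. Write $u=a-b$, so that an input $x$ acts on $(a,b)$ as $(x,-x)$. Add the following samples, all with response noise.

- For each coordinate of $a$ and $b$, add $2H^2$ *anchors*. Each has entry $1/H$ in that coordinate and nominal response $1/2$.
- For each latch, add $H$ samples with input $2\chi_g/H$ and nominal response $1+2\vartheta_g/H$. Give each a private coordinate with entry $1$.

There are at most $6R^7\le n$ samples and at most $n$ coordinates. Pad with zero inputs to obtain $n$ samples.

At a positive coordinate $j$, the Lasso optimality condition is $\sum_ir_ix_{ij}=1/2$, summed over inliers. An inlying latch sample with a positive private coordinate thus has residual exactly $1/2$. Such a sample remains an inlier, and the $H$ samples of the latch contribute exactly $\chi_g$.

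With $f=\sum_{i\in S}r_ix_i+\sum_{g\text{ on}}\chi_g$, the conditions for $a_j,b_j>0$ read
$$2a_j=H-\tfrac12+\Xi_j+f_j,\qquad2b_j=H-\tfrac12+\Xi_j'-f_j .$$
Here $\Xi_j$ and $\Xi'_j$ are the sums of the corresponding anchor noises, divided by $H$. Subtracting gives $u=\zeta+f$ with $\zeta=(\Xi-\Xi')/2$. This is the normal equation of the machine.

The machine's solution gives $a_j,b_j=H/2+O(R)$, and the private coordinates of inliers equal $1/2+o(1)$. All these are positive, so the optimality conditions hold when the other private coordinates are zero. Those other coordinates must vanish at any minimizer, and the objective is strictly convex in the rest. The minimizer is therefore unique.

Anchors have residual $o(1)$ and remain inliers. A sample of an off latch has residual $1+2(\vartheta_g-\chi_g^Tu)/H+\xi_i$. Since $2/(RH)\gg\eta$, it enters exactly when the latch turns on. At $w_0=0$, all anchors are inliers and the other tests agree with the first step of the machine. This proves the claim.

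Now multiply all inputs and $\mu$ by $n^{-5}$, which only rescales $w$. Every $w_0\in[-n,n]^p$ then has fitted values at most $n^{-3}$ in size, so it gives the same $S_0$ as $w_0=0$.

By Hoeffding's inequality, $\|\zeta\|_\infty\le\eta\log n$ with high probability. Condition on such anchor noises. The term $\chi_g^T\zeta$ in a latch test is then $o(1/R)$.

It remains to build a machine with a long run. Its sizes and inverse margins will be polynomial in a parameter $N$. Taking $N=\lfloor n^{c_2}\rfloor$ with a small constant $c_2$ then meets the conditions above.

### Step 2: Latches evaluate circuits

Simulation of circuits by symmetric threshold networks is classical [12], and we give the version needed here. Split the coordinates into *core* and *control* coordinates. The machine's samples use only the core.

Any symmetric array $(J_{gh})_{g\ne h}$ can be realized as the inner products of the control parts of the $\chi_g$: add a large diagonal and take a matrix square root. Up to $o(1/R)$, an off latch then compares $\vartheta_g$ with
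$$\sum_{h\text{ on}}J_{gh}+(\chi_g^{\rm core})^T(u-\zeta).$$
The added diagonal does not appear. Choose polynomial scales $\Gamma_1\ll\Gamma_2\ll\Gamma_3$. The scale $\Gamma_1$ dominates the core terms, and each later scale dominates all sums of terms at earlier scales.

*Clock.* Latch $c_0$ has threshold $-1$. For $t\ge1$, latch $c_t$ has threshold $\Gamma_3/2$ and coupling $\Gamma_3$ to $c_{t-1}$. Thus $c_t$ turns on at step $t$.

*Gates.* A latch scheduled for step $t\ge1$ has coupling $\Gamma_2$ to $c_{t-1}$, coupling $-\Gamma_2$ to $c_t$, and threshold $\Gamma_2+\vartheta'$. It can turn on only at step $t$, when all later latches are still off. Couple it to earlier latches with weights $\pm\Gamma_1$, and take $\vartheta'$ to be a half-integer multiple of $\Gamma_1$. This implements AND, OR, NOT and constants. A *detector* instead has no coupling to earlier gates and compares its core term with $\vartheta'=1/(2N)$.

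The machine can therefore evaluate any polynomial-size circuit on detector outputs. In one step it can apply a core force that is a fixed affine function of computed bits. It can later cancel this force exactly, using copies of those bits with negated core parts. Some latch changes at every clock step, and none changes after the last one.

### Step 3: Reading the noise

Put $D=\lfloor\frac1{10}\log_2N\rfloor$, $k=2^{D+1}$ and $m=\lfloor c_3\log^2N\rfloor$. Choose $c_3>0$ so that $N^{-D/4}\le\delta^4$. Use Section S3 with $\sigma=\mu=1$, an additional core coordinate $e_*$, and
$$z_{jl}=\frac1N\Big(e_{jl}-\frac1k\sum_{l'}e_{jl'}+(-1)^le_*\Big).$$
Slot $(j,l)$ has $N$ samples, with nominal responses
$$\bar y_{jli}=\tilde y_j+4(-1)^l(N+i),\qquad i\in[N].$$

Translate $u$ by $\zeta$. The effective noises become $\xi'_{jli}=\xi_{jli}-x_{jl}^T\zeta$. Since $|x_{jl}^T\zeta|=o(\eta)$, they are independent and uniform on intervals of length $2\eta$ that contain $[-\eta/2,\eta/2]$.

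Suppose that $S=\emptyset$ and that the core force is zero. To test whether $\xi'_{jli}\le\omega$, where $|\omega|\le2\eta$, apply a force $h$ parallel to $e_{jl}$ with $x_{jl}^Th=\bar y_{jli}-1+\omega$. The tested sample has residual $1+\xi'_{jli}-\omega$, so it enters exactly when the answer is yes. Other residuals in its slot have size at least $3-o(1)$. Fitted values in other slots have size at most $9N/(k-1)$, so those samples also stay out.

If the sample enters, $u$ moves by $(1-o(1))x_{jl}$. A detector with core part $(-1)^le_*$ then sees $(1-o(1))/N$ instead of $0$, and records the answer. This move and the detector's force change fitted values by $O(1/N)$, so no other sample enters.

Now cancel $h$ and the detector's force together. Even if the tested sample is still in $S$, all fitted values are $O(N)\cdot O(N^{-2})=o(1)$. Hence $S$ becomes empty, and the core returns to its initial state.

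By binary search, the machine thus obtains every $\xi'_{jli}$ to accuracy $2^{-N}\eta$ in polynomially many steps.

### Step 4: Cancelling the noise

For each $j$, we select one sample per slot by merging lists, in the manner of [13, 14]. We use the following fact. Let $a,b$ be independent and uniform on intervals containing $[-\Delta,\Delta]$. Accept the pair if $|a|\le\Delta/2$ and $|a+b|\le\Delta/2$. Conditionally on acceptance, $a+b$ is uniform on $[-\Delta/2,\Delta/2]$.

First pair the samples with the same index $i$ in slots $2l-1$ and $2l$. Their offsets $\pm4(N+i)$ cancel. Apply the acceptance rule to their effective noises with $\Delta=\eta/2$. The acceptance probability is $1/16$. With high probability, we obtain $2^D$ lists of $\lceil N/32\rceil$ independent uniform sums.

To merge two lists of $L$ uniform values on $[-\Delta,\Delta]$, divide this interval into $B=\lceil N^{1/4}\rceil$ equal bins. Pair the first $\lceil L/(2B)\rceil$ values in each bin of one list with the first such values in the opposite bin of the other. The bin centers cancel. Apply the acceptance rule, with parameter $\Delta/B$, to the deviations from the centers. Its acceptance probability is $1/4$. Keep the first $\lceil L/16\rceil$ accepted sums. Given the bin assignments and acceptances, these are independent and uniform on $[-\Delta/(2B),\Delta/(2B)]$.

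During all $D$ rounds, $L\ge N^{3/5}/32$. By Chernoff's inequality, with high probability every merge has enough values in its bins and enough accepted pairs. Any entry of the final list selects samples $i_l$ whose offsets cancel and which satisfy
$$\Big|\sum_l\xi'_{jli_l}\Big|\le N^{-D/4}\le\delta^4 .$$

Every comparison in this procedure is between a sum of noises from distinct slots of one group and an integer multiple of $\eta(2B)^{-D}/4$. There are at most $M(N+1)^k$ such sums. The probability that rounding errors of size $2^{-N}\eta$ affect any comparison is therefore
$$O\big(M(N+1)^k\,k\,2^{-N}(2B)^D\big)=o(1).$$
So, with high probability, a polynomial-size circuit finds the selection from the readings of Step 3.

### Step 5: Starting the counter

Let $\hat\xi_{jl}$ be the reading of the selected sample in slot $(j,l)$. At the last clock step, apply the core force
$$h=N\sum_{j,l}\big(4(-1)^l(N+i_l)+\hat\xi_{jl}\big)e_{jl},$$
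where the indices $i_l$ are those selected for group $j$.

At the resulting state, each selected sample in group $j$ has residual $\tilde y_j+O(\delta^4+2^{-N})$. All other slot samples have residuals of size at least $2$. No latch changes again. After translating the core by $h$, the rest of the run is therefore exactly ridge HQ started at $0$.

Lemma 4 applies with $S^\circ=\emptyset$. The inlier set changes at every earlier step because of the clock. Hence, with high probability, every $w_0\in[-n,n]^p$ satisfies $T(w_0)\ge3^m\ge n^{c\log n}$. ∎
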